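\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=3cm,right=2.5cm,left=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Iso}{\mathrm{Iso}}
\newcommand{\clip}{\mathrm{clip}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Junta theorem under Gaussian isoperimetry:\\ the optimal exponent is four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Bouyrie proved a Junta theorem for products of hypercontractive measures, using a lower curvature bound in the continuous case. We study what remains when the factor, a finite weighted graph or a probability density on $\R^d$, is only known to satisfy an isoperimetric inequality with profile $a\log^\alpha(1/a)$, $0<\alpha\le1$. We show that a function of total $L^1$-influence $I$ is then $\varepsilon$-close in $L^1$ to a function of $\exp(O(I/\varepsilon)^{2/\alpha})$ coordinates. For $\alpha\le1/2$ we construct graphs, and smooth densities on $\R^3$, which show that this is optimal. Under Gaussian isoperimetry the exponent is therefore exactly $4$, whereas it is $2$ for the Gaussian measure. For $\alpha=1$ the optimal exponent lies between $4/3$ and $2$, so that the linear exponent known for discrete tori does not extend to all weighted graphs.}
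\end{abstract}

\section{Introduction}

The influence of a variable measures how much a function on a product space reacts to a change of that variable. Two results on the Boolean cube have shaped the study of this notion: the theorem of Kahn, Kalai and Linial \cite{KKL}, and the Junta theorem of Friedgut \cite{Fri} (see \cite{OD} for both). Call $N$-junta a function of at most $N$ coordinates, and let $I(f)$ be the sum of the influences of $f$.

\begin{theorem}[Friedgut]
Every $f:\{-1,1\}^n\to\{0,1\}$ is within $\varepsilon$ of an $e^{O(I(f)/\varepsilon)}$-junta, in $L^1$ of the uniform measure.
\end{theorem}

This paper is about the size of the junta when the two-point space is replaced by another factor. For a graph or a reversible Markov chain with log-Sobolev constant $\rho$, Sachdeva and Tulsiani \cite{ST} obtained $\exp(O(I(f)/\rho\varepsilon))$ for Boolean $f$. For the cycle of length $m$, Benjamini, Ellis, Friedgut, Keller and Sen \cite{BEFKS} replaced $1/\rho\asymp m^2$ by $m$, the inverse of an isoperimetric constant. In the continuous case, Keller, Mossel and Sen \cite{KMS} treated monotone sets for the measures $e^{-|x|^p}dx/Z_p$, and Austin \cite{Aus} treated Lipschitz functions.

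Bouyrie \cite{Bou} turned Austin's argument into a common proof for discrete and continuous models, later extended to von Neumann algebras in \cite{RWZ}. For a hypercontractive measure on the line with a convex potential, and a bounded $f$, his argument gives $\exp(O(K^2\log K))$ coordinates, where $K=I(f)/\varepsilon$.\footnote{Theorem 5.1 of \cite{Bou} is printed with $I(f)/\varepsilon^2$ in the exponent. Its proof requires a time of order $(\varepsilon/I(f))^2$ and gives $I(f)^2/\varepsilon^2$. The example which follows shows that the square is needed.} For the Gaussian measure the power $K^2$ is necessary, since a set $\{\max_i x_i\le t\}$ of measure $1/2$ has total influence of order $\sqrt{\log n}$ \cite{KMS}.

Influences are boundary measures, so the natural hypothesis on the factor is an isoperimetric one. By a \textit{space} $(\Omega,\mu)$ we mean a finite weighted graph or an absolutely continuous probability measure on some $\R^d$. The boundary measure $\mu^+$ and the $L^1$-influences are recalled in Section~\ref{sec:fr}. For $0<\alpha\le1$ and $0<h\le\kappa$, we say that the space satisfies $\Iso(\alpha,\kappa,h)$ if, for every Borel set $A$,
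\[
\mu^+(A)\ \ge\ a\,\max\{\kappa,\ h\log^\alpha(1/a)\},\qquad a=\min(\mu(A),1-\mu(A)).
\]
Thus $\kappa$ is a Cheeger constant. Up to numerical factors, $\Iso(1/2,h,h)$ is the Gaussian isoperimetric inequality, the cycle satisfies $\Iso(1,1/m,1/m)$, and the measure $e^{-|x|^p}dx/Z_p$, $1<p\le2$, corresponds to $\alpha=1-1/p$. These inequalities tensorize for the uniform enlargement, and in the one-dimensional models they give the right order in the KKL theorem \cite{KMS,BaH}. The cycle and the Gaussian measure both suggest juntas of size about $\exp(K^{1/\alpha})$.

We show that a Junta theorem does follow from isoperimetry alone, but that this guess is wrong. Throughout, $c$ and $C$ are positive universal constants, which may change from line to line.

\begin{theorem}\label{thm:up}
Let $(\Omega,\mu)$ satisfy $\Iso(\alpha,\kappa,h)$. Let $f\in L^1(\mu^{\otimes n})$, locally Lipschitz in the continuous case, and let $\varepsilon>0$. There is a set $J\subset[n]$ such that
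\[
\|f-\E[f\mid x_J]\|_1\le\varepsilon
\qquad\text{and}\qquad
|J|\le\exp\bigg(\Big(\frac{C\,I(f)^2}{\kappa h\,\varepsilon^2}\Big)^{1/\alpha}\bigg).
\]
\end{theorem}

Our main result is that this bound is attained for every $\alpha$, up to the value of $C$, by Boolean functions and with a constant error.

\begin{theorem}\label{thm:low}
Let $0<\alpha\le1$, and let $\ell\ge400$ be a power of two. There exist a finite space satisfying $\Iso(\alpha,c,c\min(1,\ell^{1-2\alpha}))$, an integer $n$ and a function $f:\Omega^n\to\{0,1\}$ with $I(f)\le C\sqrt\ell$, such that $\|f-g\|_1\ge c$ for every $g$ depending on at most $\exp(c\,\ell^{\max(2,1/\alpha)})$ coordinates.
\end{theorem}

To compare with the guess above, let $N_\alpha(K)$ be the least $N$ with the following property: on the powers of any space satisfying $\Iso(\alpha,1,1)$, every $f$ as in Theorem~\ref{thm:up} with $I(f)\le K\varepsilon$ is within $\varepsilon$ of an $N$-junta in $L^1$.

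\begin{corollary}\label{cor}
Let $K\ge C$. Then
\begin{align*}
(cK)^{2/\alpha}&\le\log N_\alpha(K)\le(CK)^{2/\alpha}&&\text{if }0<\alpha\le1/2,\\
c\,K^{4/(4\alpha-1)}&\le\log N_\alpha(K)\le(CK)^{2/\alpha}&&\text{if }1/2<\alpha\le1.
\end{align*}
In particular, $\log N_{1/2}(K)\asymp K^4$ and $cK^{4/3}\le\log N_1(K)\le CK^2$.
\end{corollary}

So the isoperimetric constant cannot replace $\rho$ in the theorem of \cite{ST}, although it does for the cycle. For $\alpha>1/2$ our examples have $h$ much smaller than $\kappa$. This is why they match Theorem~\ref{thm:up} but leave a gap in the second line of the corollary, a gap which we do not close. For $\alpha\le1/2$ the examples exist in the continuous setting as well.

\begin{theorem}\label{thm:cont}
Let $0<\alpha\le1/2$, and let $\ell\ge400$ be a power of two. There exist a probability measure $\nu$ on $\R^3$ with a smooth positive density, satisfying $\Iso(\alpha,c,c)$, and a smooth $F:(\R^3)^n\to[0,1]$ with $I(F)\le C\sqrt\ell$, such that $\|F-g\|_{L^1(\nu^{\otimes n})}\ge c$ for every $g$ depending on at most $\exp(c\,\ell^{1/\alpha})$ of the $n$ variables.
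\end{theorem}

For $\alpha=1/2$ these measures are hypercontractive with a universal constant, because Gaussian isoperimetry implies the logarithmic Sobolev inequality \cite{BL}. Hence, for factors of dimension three, the bound of \cite{Bou} cannot be kept without some control on the curvature, even if hypercontractivity is strengthened to Gaussian isoperimetry.

The proof of Theorem~\ref{thm:up} borrows from Kelman, Khot, Kindler, Minzer and Safra \cite{KKKMS} the idea of applying an entropy inequality to the first Fourier level of a random restriction (see also \cite{FS,Ros}). Here the gradients are only controlled in $L^1$, which forces a truncation, and the truncation produces the square.

The example is an address function, as are those of Hatami \cite{Hat}. One coordinate selects $\ell$ other coordinates, and $f$ is roughly the majority of their signs. Two ingredients make the factor a good expander. First, the addresses are the subspaces of a flag. Most of them then have an entropy comparable to that of the whole flag, and yet the flag can be moved by local operations. Second, the addresses are hidden in the biases of a product measure. This turns vertex expansion into edge expansion, so that one pays only once for all the addresses which could be changed.

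Section~\ref{sec:fr} sets up the framework, and Section~\ref{sec:up} proves Theorem~\ref{thm:up}. The graphs of Theorem~\ref{thm:low} are built in Section~\ref{sec:low} and transferred to $\R^3$ in Section~\ref{sec:cont}.

\section{Framework}\label{sec:fr}

\subsection{Discrete setting}

Here $\Omega$ is a finite set, with a probability measure $\mu$ of full support and symmetric weights $\omega(x,x')\ge0$. We put
\[
V(u)=\sum_{\{x,x'\}}\omega(x,x')|u(x)-u(x')|,\qquad\mu^+(A)=V(\one_A).
\]
A reversible Markov kernel $P$ corresponds to $\omega(x,x')=\mu(x)P(x,x')$. Multiplying $\omega$ by a constant multiplies $\kappa$, $h$ and all influences by that constant. So nothing is lost by leaving the weights unnormalized.

\subsection{The continuous setting}

Here $\Omega=\R^d$, the measure $\mu$ is absolutely continuous, and functions are locally Lipschitz. With $A_r$ the open Euclidean $r$-neighbourhood of $A$, we put
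\[
V(u)=\int|\nabla u|\,d\mu,\qquad\mu^+(A)=\liminf_{r\to0}\frac{\mu(A_r)-\mu(A)}r.
\]
For $d=1$ this leads to the geometric influences of \cite{KMS}, in the form used in \cite{Bou}.

\subsection{Influences and entropy}

In both settings the co-area inequality holds (for the second, see \cite[Lemma 3.2]{BoH}):
\begin{equation}\label{coarea}
V(u)\ge\int_\R\mu^+(\{u>t\})\,dt.
\end{equation}
It is an equality in the discrete setting. For $f:\Omega^n\to\R$, the influence $I_i(f)$ is the average of $V$ over the restrictions of $f$ to the fibres in direction $i$, and $I(f)=\sum_iI_i(f)$. We write $\Pi_T$ for integration in the coordinates of $T$. We also set $\Delta_i(f)=\E|f(x)-f(x^{(i)})|$, where $x^{(i)}$ is $x$ with its $i$-th coordinate resampled.

The entropy $\Ent(u)=\E[u\log u]-\E u\log\E u$ of $u\ge0$ is convex and homogeneous. It also tensorizes: for a product measure it is at most the sum of the expected entropies along the coordinates. We pass to products through a functional inequality, in the manner of \cite{BoH,BaH}.

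\begin{lemma}\label{lem:ent}
Under $\Iso(\alpha,\kappa,h)$, one has $\Delta_i(f)\le2I_i(f)/\kappa$. Moreover, if $k\ge1$, $\delta=e^{-k}$ and $u:\Omega^n\to[0,1]$, then
\[
\Ent(u+\delta)\le4k^{1-\alpha}I(u)/h.
\]
\end{lemma}

\begin{proof}
It suffices to treat $n=1$. The first claim follows from \eqref{coarea} and the identity $\E|f(x)-f(x')|=2\int\mu(f>t)\mu(f\le t)\,dt$.

For the second, let $\psi_\alpha(t)=a\max\{1,\log^\alpha(1/a)\}$ with $a=\min(t,1-t)$, so that $\mu^+(A)\ge h\psi_\alpha(\mu(A))$. For any probability measure and any set $A$ of measure $t$,
\begin{equation}\label{entset}
\Ent(\one_A+\delta)\le t(1+\delta)\log\frac{1+\delta}{t+\delta}\le2t\min\{\log(1/t),2k\}\le4k^{1-\alpha}\psi_\alpha(t).
\end{equation}
In the last step we used $\min(r,r')\le r^\alpha r'^{\,1-\alpha}$ for $t\le1/2$, and $t\log(1/t)\le1-t$ otherwise. By convexity, $\Ent(u+\delta)\le\int_0^1\Ent(\one_{\{u>t\}}+\delta)\,dt$, and \eqref{coarea} concludes.
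\end{proof}

In the other direction, if $u\ge0$ and $\E u\le\delta$, then
\begin{equation}\label{entlow}
\Ent(u+\delta)=\E\Big[(u+\delta)\log\Big(1+\frac u\delta\Big)\Big]-(\E u+\delta)\log\Big(1+\frac{\E u}\delta\Big)\ge\E\Big[u\log\Big(1+\frac u\delta\Big)\Big]-2\E u.
\end{equation}

Finally, we shall use a comparison principle. For two finite families of functions on a power of $\Omega$,
\begin{equation}\label{compare}
\sum_i|w_i(x)-w_i(x')|\le\sum_j|g_j(x)-g_j(x')|\ \text{ for all }x,x'
\quad\Longrightarrow\quad
\sum_iI(w_i)\le\sum_jI(g_j).
\end{equation}
On a graph, one sums over the edges. On $\R^d$, take a point $x$ where all the functions are differentiable, let $x'$ tend to $x$ along a direction of one factor, and average over the unit sphere of directions.

\section{The Junta theorem for Cartesian products}\label{sec:up}

In this section the space satisfies $\Iso(\alpha,\kappa,h)$. Theorem~\ref{thm:up} rests on the next lemma, which plays the part of Austin's lemma in \cite{Bou}.

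\begin{lemma}\label{lem:main}
Let $k\ge8$, $\delta=e^{-k}$ and $Q=\sqrt{\kappa hk^\alpha}$. Let $g:\Omega^n\to[0,1]$, and let $T\subset[n]$ be such that $\Delta_i(g)\le\delta$ for all $i\in T$. Then
\[
\|g-\Pi_Tg\|_2^2\le280\,I(g)/Q.
\]
\end{lemma}

\begin{proof}
Fix $R\subset T$ and $M>0$. For $(x,y)\in\Omega^{2n}$ and $\sigma\in\{-1,1\}^R$, let $z^\sigma$ be obtained from $x$ by replacing $x_i$ with $y_i$ whenever $\sigma_i=-1$. For $i\in R$ define
\[
a_i(x,y)=\E_\sigma[\sigma_i\,g(z^\sigma)],
\]
with $\sigma$ uniform. Then $\sum_ia_i^2\le1$ by Bessel's inequality, and $\E|a_i|\le\Delta_i(g)\le\delta$.

Let $\theta(a)$ be the least $\theta\ge0$ such that $\sum_i(|a_i|-\theta)_+\le M$. Put $b_i=(|a_i|-\theta(a))_+$ and $w_i=b_i^2$. The map $a\mapsto\theta(a)$ is $1$-Lipschitz for the supremum norm. So, for two vectors $a$ and $a'$,
\[
\sum_i|w_i-w_i'|\le\max_i|b_i-b_i'|\sum_i(b_i+b_i')\le4M\|a-a'\|_\infty.
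\]
If $a,a'$ come from two points of $\Omega^{2n}$, then $\|a-a'\|_\infty\le\E_\sigma|g(z^\sigma)-g(z'^\sigma)|$. Each function $(x,y)\mapsto g(z^\sigma)$ has total influence $I(g)$, so \eqref{compare} gives
\begin{equation}\label{sumw}
\sum_iI(w_i)\le4M\,I(g).
\end{equation}

We have $0\le w_i\le1$ and $\E w_i\le\delta$. Where $w_i<\sqrt\delta$, use $w_i\le\delta^{1/4}|a_i|$. Elsewhere, $\log(1+w_i/\delta)\ge k/2$. By \eqref{entlow},
\[
\E w_i\le\delta^{1/4}\Delta_i(g)+\frac2k\big(\Ent(w_i+\delta)+2\E w_i\big).
\]
Since $k\ge8$, this yields $\E w_i\le2\delta^{1/4}\Delta_i(g)+\frac4k\Ent(w_i+\delta)$. Moreover, $w_i=a_i^2$ when $\|a\|_1\le M$, so that always $\sum_ia_i^2\le\sum_iw_i+\|a\|_1/M$. Lemma~\ref{lem:ent} and \eqref{sumw} now give
\[
\sum_{i\in R}\E a_i^2\le\Big(2\delta^{1/4}+\frac1M\Big)\sum_{i\in R}\Delta_i(g)+\frac{64M}{hk^\alpha}I(g).
\]
Let $R$ contain each element of $T$ independently with probability $p\in(0,1]$, and choose $M=\sqrt p\,Q/\kappa$. The mean of $\sum_{i\in R}\Delta_i(g)$ is at most $2pI(g)/\kappa$, and $Q\le\kappa\sqrt k\le\kappa\delta^{-1/4}$. Hence
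\begin{equation}\label{levelone}
\E_R\sum_{i\in R}\E a_i^2\le70\sqrt p\,I(g)/Q.
\end{equation}

It remains to compute the left-hand side. Let $g=\sum_Sg_S$ be the orthogonal (Efron--Stein) decomposition of $g$. If $\sigma$ and $\sigma'$ differ exactly on $D$, then $\E[g(z^\sigma)g(z^{\sigma'})]=\sum_{S\cap D=\emptyset}\|g_S\|_2^2$. Multiplying by $\sigma_i\sigma_i'$ and averaging, we get $\E a_i^2=\sum_{S\ni i}2^{-|S\cap R|}\|g_S\|_2^2$. So, if $|S\cap T|=s\ge1$, the coefficient of $\|g_S\|_2^2$ in \eqref{levelone} is $s\frac p2(1-\frac p2)^{s-1}$. Its integral on $(0,1]$ against $dp/p$ is $1-2^{-s}\ge1/2$. Integrating \eqref{levelone} therefore gives $\frac12\|g-\Pi_Tg\|_2^2\le140I(g)/Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We may assume $I(f)<\infty$. If $I(f)\le\kappa\varepsilon/2$, then $\|f-\E f\|_1\le\sum_i\Delta_i(f)\le\varepsilon$, and $J=\emptyset$ is suitable. Otherwise, define $k$ by
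\[
Q=\sqrt{\kappa hk^\alpha}=1120\,I(f)/\varepsilon.
\]
Then $k\ge8$, and we set $\delta=e^{-k}$.

Let $\tau=\varepsilon/4$ and $f_t=\min(1,(f-t)_+/\tau)$ for $t\in\R$. These functions decrease with $t$, and
\[
\int_\R|f_t(x)-f_t(x')|\,dt=|f(x)-f(x')|,\qquad\int_\R I(f_t)\,dt=I(f).
\]
Call $t$ \textit{good} if $I(f_t)\le Q$. In that case $\sum_i\Delta_i(f_t)\le2Q/\kappa\le2k$. Cut $[0,1]$ into at most $5/\delta$ intervals of length at most $\delta/4$. For each interval which contains $\E f_t$ for some good $t$, select one such $t$. Let $J$ be the set of $i$ such that $\Delta_i(f_t)>\delta/2$ for some selected $t$, and let $T=[n]\setminus J$. Then $|J|\le20k\delta^{-2}\le e^{3k}$, which is the announced bound.

By monotonicity, $\|f_t-f_{t'}\|_1=|\E f_t-\E f_{t'}|$. So for every good $t$, the function $f_t$ is within $\delta/4$ of a selected one, and $\Delta_i(f_t)\le\delta$ for $i\in T$. Lemma~\ref{lem:main} gives $\|f_t-\Pi_Tf_t\|_2^2\le280I(f_t)/Q$, and this is trivially true when $t$ is not good.

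Let $x'$ be $x$ with the coordinates of $T$ resampled. Since $|u-v|=|u-v|^2$ for $u,v\in\{0,1\}$,
\[
\E|f_t(x)-f_t(x')|\le2\|f_t-\Pi_Tf_t\|_2^2+2\Prob(t<f<t+\tau).
\]
Integrating in $t$, we obtain $\|f-\Pi_Tf\|_1\le\E|f(x)-f(x')|\le560I(f)/Q+2\tau=\varepsilon$.
\end{proof}

\section{The lower bound in the case of graphs}\label{sec:low}

\subsection{Vertex expansion of row additions}

Let $Z$ be a finite vector space over $\F_5$, and give $Z^L$ the uniform measure. We say that $x'$ is a \textit{neighbour} of $x\in Z^L$ in either of two cases:
\begin{itemize}
\item $x'$ is obtained by replacing $x_j$ with $x_j+tx_{j+1}$, for some $j<L$ and $t\in\F_5$;
\item $x'$ is obtained by replacing $x_L$ with any element of $Z$.
\end{itemize}
These moves are those of the random walk on upper triangular matrices \cite{PS}. The next lemma says that small sets have a constant vertex expansion, whatever the size of $Z$.

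\begin{lemma}\label{lem:vertex}
Let $u,w:Z^L\to[0,\infty)$ satisfy $|u(x)-u(x')|\le w(x)+w(x')$ for all neighbours $x,x'$. If $\Prob(u>0)\le5^{-L^2}$, then $\E u\le3\,\E w$.
\end{lemma}

\begin{proof}
We may assume that $A=\{u>0\}$ is not empty. Let $\pi$ be the uniform measure on $A$. Denote by $H_j(x_1,\dots,x_{j-1})$ the set of $z\in Z$ such that
\[
\pi(x_j=z\mid x_1,\dots,x_{j-1})\ge5^L/|Z|,
\]
this set being empty if the prefix has probability zero. Its density in $Z$ is at most $5^{-L}$. For $x\in A$, the product of the $L$ conditional probabilities is $1/|A|\ge(5^L/|Z|)^L$. Hence $x_j\in H_j$ for at least one $j$.

Put $B_1=H_1$ and, for all prefixes,
\[
B_{j+1}(x_1,\dots,x_j)=H_{j+1}(x_1,\dots,x_j)\cup\{z:\ x_j+tz\in B_j(x_1,\dots,x_{j-1})\text{ for some }t\ne0\}.
\]
By induction, $B_j$ has density at most $5^{j-1-L}$. In particular, $B_L$ has density at most $1/5$. To $x\in Z^L$ we attach the binary word $\beta(x)$, with $\beta_j(x)=1$ if and only if $x_j\in B_j(x_1,\dots,x_{j-1})$. This word is nonzero when $x\in A$.

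Each $x\in A$ now sends a mass $4$ to its neighbours. Let $j$ be the last position of the first run of ones in $\beta(x)$. We call it the \textit{index} of $x$.
\begin{itemize}
\item Suppose $j<L$. Since $\beta_{j+1}(x)=0$, none of the points $x_j+tx_{j+1}$, $t\ne0$, lies in $B_j$. In particular $x_{j+1}\neq0$. We send a mass $1$ to each of the four corresponding neighbours $x'$. They satisfy $\beta_j(x')=0$. They also satisfy $\beta_{j+1}(x')=1$, because $x_j'-tx_{j+1}=x_j\in B_j$.
\item Suppose $j=L$. We spread the mass $4$ uniformly over the points $x'$ obtained by replacing $x_L$ with an element outside $B_L$. They satisfy $\beta_L(x')=0$.
\end{itemize}

We claim that every $x'$ receives a mass at most $2$. A sender of index $j$ shares its first $j-1$ letters with $x'$. If these letters contain a one, then $j$ is the position which follows the first run of ones in $\beta(x')$. If they do not, then $j$ is the number of leading zeros of $\beta(x')$. So at most two indices are possible. For a given $j<L$ there is at most one sender, since its $j$-th entry must be the only point of $B_j$ on the line $x_j'+\F_5x_{j+1}'$. For $j=L$ the mass received is at most $4|B_L|/(|Z|-|B_L|)\le1$. This proves the claim.

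Sum the inequality $u(x)\le u(x')+w(x)+w(x')$ against the transported masses. This gives $4\E u\le2\E u+4\E w+2\E w$.
\end{proof}

\subsection{A family of biases}

Let $\ell\ge400$ be a power of two, and let $m\ge2\ell$ be an integer. Put $X=(\F_5^m)^\ell$. Let $\Lambda$ be the set of pairs $(j,W)$, where $j\in[\ell]$ and $W$ is a subspace of $\F_5^m$. The \textit{addresses} of $x\in X$ are
\[
\lambda_j(x)=\big(j,\mathrm{span}(x_1,\dots,x_j)\big)\in\Lambda,\qquad1\le j\le\ell.
\]
Let $Y=\{-1,1\}^\Lambda$. We shall define a variant of the sum $\sum_jy_{\lambda_j(x)}$ in which any dyadic block of terms can be switched off continuously.

Let $\mathcal D$ be the family of dyadic intervals of $[\ell]$, from the singletons up to $[\ell]$ itself. For $b=1,2,4,\dots,\ell$ and $t\in[0,1]$, set
\[
p_b=\frac{b^{-1/12}}{200},\qquad M_b=5b^{3/4},\qquad\gamma_b(t)=\min\{1,(t/p_b-1)_+\}.
\]
Thus $\gamma_b$ vanishes on $[0,p_b]$ and equals $1$ on $[2p_b,1]$. Write $\clip_M$ for the nearest point map from $\R$ to $[-M,M]$. For $x\in X$, $s\in[0,1]^{\mathcal D}$ and $y\in Y$, define
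\[
G_{\{j\}}=\gamma_1(s_{\{j\}})\,y_{\lambda_j(x)},\qquad
G_D=\gamma_b(s_D)\,\clip_{M_b}(G_{D'}+G_{D''}),
\]
where $D\in\mathcal D$ has length $b\ge2$ and halves $D',D''$. Finally, let
\[
q(x,s,y)=\frac12+\frac14\clip_1\big(G_{[\ell]}/\sqrt\ell\big)\ \in\ \Big[\frac14,\frac34\Big].
\]
Each $G_D$ is a $1$-Lipschitz function of $G_{D'}$ and of $G_{D''}$, and $M_b/p_b=1000\,b^{5/6}$. This gives the following properties, in which $b=|D|$.
\begin{itemize}
\item[(a)] The function $q$ is Lipschitz in $s_D$, with constant $250\,b^{5/6}/\sqrt\ell$.
\item[(b)] If $s_D\le p_b$, then $q$ depends on $x$ only through the addresses $\lambda_j(x)$, $j\notin D$.
\item[(c)] The function $q-1/2$ is odd in $y$ and depends only on the $\ell$ signs $y_{\lambda_j(x)}$. Changing one sign changes it by at most $1/(2\sqrt\ell)$.
\end{itemize}
From now on $x$, $s$ and $y$ are independent and uniform.

\begin{lemma}\label{lem:far}
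Let $J\subset\Lambda$ with $|J|\le5^{\ell m/400}$, and let $y'$ be $y$ with the signs outside $J$ resampled. Then $\E|q(x,s,y)-q(x,s,y')|\ge1/800$.
\end{lemma}

\begin{proof}
Fix $x$ first. The variables $G_{D'}$ and $G_{D''}$ are symmetric, and $G_{D'},G_{D''},s_D$ are independent. Let $S=G_{D'}+G_{D''}$. By induction on $b=|D|$, we have $\E G_D^2\le\E S^2\le b$ and
\[
\E G_D^4\le\E S^4\le6(b/2)^2+6(b/2)^2=3b^2.
\]
Put $v_b=\E G_D^2/b$. Since $\clip_M(S)^2\ge S^2-S^4/M^2$, we get
\[
v_1\ge1-2p_1,\qquad v_b\ge v_{b/2}-\tfrac3{25}b^{-1/2}-2p_b\quad(b\ge2).
\]
Over powers of two, $\sum_{b\ge1}2p_b<0.18$ and $\sum_{b\ge2}\frac3{25}b^{-1/2}<0.3$. Hence $v_\ell\ge1/2$. Apply the inequality $12\min(t,1)\ge t-t^2/12$ to $t=G_{[\ell]}^2/\ell$. It gives
\[
\E(q-1/2)^2\ge\frac1{16\cdot12}\Big(\frac12-\frac14\Big)=\frac1{768}.
\]

Now let $q_J=\E[q\mid x,s,y_J]$, and let $r(x)$ be the number of addresses of $x$ which lie in $J$. By (c) and the Efron--Stein inequality, $\E(q_J-1/2)^2\le\E r/(16\ell)$. A given pair $(j,W)$ is an address of $x$ with probability at most $5^{j(j-m)}\le5^{-jm/2}$. Therefore
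\[
\E r\le\sum_{j\ge1}\min\{1,5^{-(j-\ell/200)m/2}\}\le\frac\ell{200}+2\le\frac\ell{100}.
\]
It follows that $\E(q-q_J)^2\ge\frac1{768}-\frac1{1600}\ge\frac1{1600}$. The expectation in the statement is at least $\E|q(x,s,y)-q(x,s,y')|^2=2\E(q-q_J)^2$.
\end{proof}

\subsection{The graph and its isoperimetry}

Let $R$ be an integer with $|\Lambda|/\sqrt R\le1/1600$, and put
\[
\Omega=\{0,1\}^{Y\times[R]}\times\{-1,1\}.
\]
A point of $\Omega$ consists of bits $\xi_{y,i}$ and of a sign. Let $\mu_{x,s}$ be the product measure under which $\xi_{y,i}$ has mean $q(x,s,y)$ and the sign is uniform. Our measure is the mixture $\mu=\E_{x,s}\,\mu_{x,s}$.

Write $\nabla_eu$ for the increment of $u$ when the bit $e\in Y\times[R]$ is flipped, and $\nabla_*u$ for its increment when the sign is flipped. We set
\[
V(u)=\sqrt\ell\sum_e\E_\mu|\nabla_eu|+\E_\mu|\nabla_*u|.
\]
This is a discrete space in the sense of Section~\ref{sec:fr}, whose underlying graph is a hypercube.

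\begin{lemma}\label{lem:iso}
Let $A\subset\Omega$ have measure $a\in(0,1/2]$, and let $k=\log(1/a)$. Then either
\[
\mu^+(A)\ge c\,ak,
\]
or
\[
k\le4\ell m\quad\text{and}\quad\mu^+(A)\ge c\,a\min(\sqrt k,\ell).
\]
\end{lemma}

\begin{proof}
Put
\[
U(x,s)=\mu_{x,s}(A),\qquad H(x,s)=\sqrt\ell\sum_e\E_{\mu_{x,s}}|\nabla_e\one_A|+\E_{\mu_{x,s}}|\nabla_*\one_A|.
\]
Let $u(x)=\E_sU$ and $\bar H(x)=\E_sH$. Then $\E u=a$ and $\E\bar H=\mu^+(A)$.

The measure of $A$ is a multilinear function of the biases. Its derivative in the bias of $e$ is at most $\E_{\mu_{x,s}}|\nabla_e\one_A|$ in absolute value (the Margulis--Russo formula). With (a), this gives, almost everywhere,
\begin{equation}\label{russo}
\Big|\frac{\partial U}{\partial s_D}\Big|\le\frac{250\,|D|^{5/6}}\ell\,H\qquad\text{for every }D\in\mathcal D.
\end{equation}
The same function $H$ bounds all these derivatives, and this is the point of the construction.

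\medskip
\noindent\textit{Step 1: reduction to $X$.} The entropy of an indicator function is at most $1$. By convexity and homogeneity, the entropy of any bounded nonnegative function is then at most its oscillation. Tensorizing, we get $\Ent_{\mu_{x,s}}(\one_A)\le H(x,s)$. There are $\ell/b$ dyadic intervals of length $b$, so by \eqref{russo} we also get
\[
\Ent_s(U)\le\sum_D\E_s\Big|\frac{\partial U}{\partial s_D}\Big|\le250\,\bar H(x)\sum_{b=1,2,4,\dots}b^{-1/6}\le C\bar H(x).
\]
Consequently,
\[
ak=\Ent_\mu(\one_A)=\E\,\Ent_{\mu_{x,s}}(\one_A)+\E\,\Ent_s(U)+\Ent(u)\le C\mu^+(A)+\Ent(u).
\]
So the first alternative holds unless
\begin{equation}\label{bigent}
\Ent(u)=\E[u\log(u/a)]\ge ak/2,
\end{equation}
which we assume from now on. Since $u/a\le|X|=5^{\ell m}$, it implies $k\le4\ell m$.

\medskip
\noindent\textit{Step 2: increments of $u$.} Let $L\le\ell$ be a power of two, and let $b=\ell/L$. Grouping the rows in blocks of length $b$, we view $X$ as $Z^L$ with $Z=(\F_5^m)^b$. We claim that for neighbours $x,x'$ in $Z^L$,
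\begin{equation}\label{incr}
|u(x)-u(x')|\le\frac CL\big(\bar H(x)+\bar H(x')\big).
\end{equation}

Adding a multiple of a block to the preceding one does not change $\mathrm{span}(x_1,\dots,x_j)$ for $j$ outside these two blocks. Replacing the last block does not change it for $j$ outside that block. So the addresses of $x$ and $x'$ agree outside one or two dyadic intervals $D$ of length $b$. Let $\mathcal E$ be the event that $s_D\le p_b$ for these intervals. It has probability at least $p_b^2$, and on $\mathcal E$ we have $U(x,s)=U(x',s)$ by (b).

Let $\tilde U$ be the average of $U(x,\cdot)$ over these one or two variables $s_D$. It is independent of $\mathcal E$ and has mean $u(x)$. Using \eqref{russo} and $p_b^{-2}=200^2\,b^{1/6}$, we get
\[
\big|u(x)-\E_s[U(x,s)\mid\mathcal E]\big|\le p_b^{-2}\,\E_s|U-\tilde U|\le p_b^{-2}\,\frac{500\,b^{5/6}}\ell\,\bar H(x)=\frac CL\bar H(x).
\]
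The same holds for $x'$, and \eqref{incr} follows.

\medskip
\noindent\textit{Step 3: conclusion.} Suppose first that $k<20$. For $L=1$ any two points are neighbours. So, with $x,x'$ independent,
\[
\Ent(u)\le\frac{\mathrm{Var}(u)}a\le e^{20}\,\E|u(x)-u(x')|\le C\mu^+(A).
\]
By \eqref{bigent}, the first alternative holds.

Suppose now that $k\ge20$, and let $t=ae^{k/4}$. Since $\log(u/a)\le k$, we have
\[
\Ent(u)\le ak/4+k\,\E[u\one_{\{u>t\}}].
\]
By \eqref{bigent}, $\E[u\one_{\{u>t\}}]\ge a/4$. The function $v=(u-t/2)_+$ therefore satisfies
\[
\E v\ge a/8,\qquad\Prob(v>0)\le2e^{-k/4}\le5^{-k/10}.
\]
It also satisfies \eqref{incr}. Let $L$ be the largest power of two which is at most $\min(\ell,\sqrt{k/10})$. Lemma~\ref{lem:vertex} applies to $v$ and gives $a/8\le C\mu^+(A)/L$. This is the second alternative.
\end{proof}

\subsection{The function}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
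Take $m=2\lceil\ell^{\max(1,1/\alpha-1)}\rceil$, so that $\ell m\ge\ell^{\max(2,1/\alpha)}$. A set and its complement have the same boundary measure, so it is enough to check the isoperimetric inequality for $\mu(A)=a\le1/2$.

Since $k\ge\log2$, both alternatives of Lemma~\ref{lem:iso} give $\mu^+(A)\ge ca$, and the first gives $\mu^+(A)\ge cak^\alpha$. Consider the second. If $\alpha\le1/2$, then $k\le16\,\ell^{1/\alpha}$, whence $\min(\sqrt k,\ell)\ge ck^\alpha$. If $\alpha>1/2$, then $k\le8\ell^2$, whence
\[
\min(\sqrt k,\ell)\ge\sqrt{k/8}\ge\ell^{1-2\alpha}k^\alpha/8.
\]
The space thus satisfies $\Iso(\alpha,c,c\min(1,\ell^{1-2\alpha}))$.

Index the coordinates of the product by $\{0\}\cup\Lambda$. Let $\xi$ be the bits of coordinate $0$, and let $y_\lambda$ be the sign of coordinate $\lambda$. Then $y$ is uniform on $Y$, and it is independent of $\xi$ and of the parameters $(x,s)$ from which $\xi$ is drawn. Define
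\[
\Phi=\frac1R\sum_{i=1}^R\xi_{y,i}\ \in[0,1].
\]
For each $y$, exactly $R$ bits affect $\Phi$, each by $1/R$. Hence $I_0(\Phi)=\sqrt\ell$. Moreover, $\E|\Phi-q(x,s,y)|\le1/(2\sqrt R)$, so (c) gives
\[
\sum_{\lambda\in\Lambda}I_\lambda(\Phi)\le\frac{\sqrt\ell}2+\frac{|\Lambda|}{\sqrt R}.
\]
Altogether, $I(\Phi)\le2\sqrt\ell$.

Let $g$ depend only on the coordinates of $\{0\}\cup J$, where $|J|\le5^{\ell m/400}$. Resampling the other coordinates does not change $g$, and turns $\Phi$ into some $\Phi'$. By Lemma~\ref{lem:far},
\[
2\|\Phi-g\|_1\ge\E|\Phi-\Phi'|\ge\frac1{800}-\frac1{\sqrt R}\ge\frac1{1600}.
\]
So $\Phi$ is at distance at least $\varepsilon_0=1/3200$ from every $5^{\ell m/400}$-junta.

It remains to make the function Boolean. Let $N_0=4/\varepsilon_0$. By the co-area formula, for each $i\le N_0$ there is $t_i\in(\frac{i-1}{N_0},\frac i{N_0})$ such that $f_i=\one_{\{\Phi>t_i\}}$ has $I(f_i)\le N_0I(\Phi)$. The average of the $f_i$ is uniformly within $\varepsilon_0/4$ of $\Phi$. If each $f_i$ were within $\varepsilon_0/2$ of a $(5^{\ell m/400}/N_0)$-junta, then $\Phi$ would be within $3\varepsilon_0/4$ of a $5^{\ell m/400}$-junta. So one of the $f_i$ is not. As $5^{\ell m/400}/N_0\ge e^{c\ell m}$, this function proves the theorem.
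\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bounds are Theorem~\ref{thm:up} with $\kappa=h=1$. For the lower bounds, divide the weights in Theorem~\ref{thm:low} by $c\min(1,\ell^{1-2\alpha})$. The space then satisfies $\Iso(\alpha,1,1)$, and $I(f)\le C\ell^{\max(1/2,\,2\alpha-1/2)}$. Take for $\varepsilon$ half of the distance guaranteed by the theorem, and for $\ell$ the largest power of two for which this bound on $I(f)$ is at most $K\varepsilon$.
\end{proof}

\section{The continuous case}\label{sec:cont}

We obtain Theorem~\ref{thm:cont} by drawing the preceding graph in $\R^3$ at a small scale and smoothing it.

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Take the space $(\Omega,\mu,\omega)$ and the function $f$ of Theorem~\ref{thm:low}. Since $\alpha\le1/2$, we may multiply the weights by a universal constant and assume that $\mu^+(A)\ge\psi_\alpha(\mu(A))$ for all $A$. The graph is connected. Place its vertices in general position in $\R^3$, so that the edges are segments which meet only at common endpoints, and dilate the drawing by a factor $r$. Let
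\[
\nu_r=\frac1{Z_r}\Big(\mu+\sum_e\omega_e\,\mathrm{length}|_e\Big),\qquad Z_r=1+O(r),
\]
where $Z_r$ is the normalizing constant. Our measure is $\nu=\nu_r*\mathcal N_\sigma$, where $\mathcal N_\sigma$ is the centered Gaussian measure with covariance $\sigma^2\mathrm{Id}$ and $\sigma\le1$. It has a smooth positive density.

\medskip
\noindent\textit{Isoperimetry.} For a Borel set $A\subset\R^3$, let $P(A)$ be the total weight of the edges which meet both $A$ and its complement. If $P(A)=0$, then $\nu_r(A)\in\{0,1\}$ by connectedness. Otherwise, $P(A)$ is at least $\mu^+(A\cap\Omega)$ and at least $\min_e\omega_e$. We have $|\nu_r(A)-\mu(A\cap\Omega)|=O(r)$ uniformly in $A$, and $\psi_\alpha$ is uniformly continuous. So, for all small $r$,
\[
\psi_\alpha(\nu_r(A))\le2P(A)\qquad\text{for every }A.
\]
For a smooth $u:\R^3\to[0,1]$ and $r$ small enough that $Z_r\le2$,
\[
\int_0^1P(\{u>t\})\,dt=\sum_e\omega_e\,\mathrm{osc}_e(u)\le2\int|\nabla u|\,d\nu_r.
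\]
By \eqref{entset} and convexity, the inequality
\begin{equation}\label{entnu}
\Ent(u+e^{-k})\le Ck^{1-\alpha}\,\E|\nabla u|\qquad(k\ge1)
\end{equation}
therefore holds for $\nu_r$. It holds for $\mathcal N_\sigma$ by the Gaussian isoperimetric inequality and Lemma~\ref{lem:ent}, since $\psi_\alpha\le\psi_{1/2}$. Tensorizing and applying it to $(z,z')\mapsto u(z+z')$, we obtain \eqref{entnu} for $\nu$. It extends to Lipschitz $u$ by mollification.

Let $A$ satisfy $\nu^+(A)<\infty$, so that $A$ and its closure have the same measure. Let $B$ be one of $A$ and $A^c$ with measure $a\le1/2$. Apply \eqref{entnu} to $u=(1-d(\cdot,A)/t)_+$, or to $1-u$, and let $t\to0$. This gives
\[
\Ent_\nu(\one_B+e^{-k})\le Ck^{1-\alpha}\nu^+(A).
\]
If $0<a\le e^{-4}$, choose $k=\log(1/a)$. By \eqref{entlow}, the left-hand side is at least $a(k-2)\ge ak/2$. If $e^{-4}\le a\le1/2$, choose $k=1$. The left-hand side is then a positive continuous function of $a$, and so is at least $c$. Hence $\nu$ satisfies $\Iso(\alpha,c,c)$, for all small $r$ and all $\sigma\le1$.

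\medskip
\noindent\textit{The function.} Choose a smooth partition of unity $(\varphi_v)_{v\in\Omega}$ on $\R^3$, with bounded gradients, such that:
\begin{itemize}
\item $\varphi_v=1$ near the vertex $v$;
\item near an edge $[v,v']$, one has $\varphi_v+\varphi_{v'}=1$, and $\varphi_v$ is a monotone function of the coordinate along the edge.
\end{itemize}
These conditions are easily met on a thin neighbourhood of the drawing, and one extends the functions with a cut-off. Put
\[
F(z_1,\dots,z_n)=\sum_{v\in\Omega^n}f(v)\prod_{i=1}^n\varphi_{v_i}(z_i).
\]
As $\sigma\to0$, the influence $I_i(F)$ tends to
\[
\int|\nabla_iF|\,d\nu_r^{\otimes n}=\frac1{Z_r}\sum_{e=[v,v']}\omega_e\,\E\big|F|_{z_i=v}-F|_{z_i=v'}\big|,
\]
where the other variables have law $\nu_r$. As $r\to0$, these variables are vertices with probability tending to $1$, so this quantity tends to $I_i(f)$.

Let $J\subset[n]$ have at most $\exp(c\,\ell^{1/\alpha})$ elements, and let a prime denote resampling outside $J$. In the same double limit, $\E|F-F'|$ tends to $\E|f-f'|\ge\|f-\E[f\mid x_J]\|_1\ge c$. There are finitely many sets $J$. So we can choose $r$, and then $\sigma$, such that $I(F)\le C\sqrt\ell$ and $\E|F-F'|\ge c/2$ for all of them. Finally, $\E|F-F'|\le2\|F-g\|_1$ for every $g$ which depends only on the variables of $J$.
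\end{proof}

\noindent\textit{Remark.} Theorem~\ref{thm:up} applies to the measures $e^{-|x|^p}dx/Z_p$ with $1<p<2$, which are not hypercontractive and lie outside the scope of \cite{Bou}, and it needs no monotonicity. Our lower bounds concern the worst factor with a given profile. They do not say that the exponent $2/\alpha$ is needed for these particular measures.

\end{document}
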